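\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lm}{Lemma}[section]
\newcommand{\les}{\lesssim}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\med}{\mathrm{med}}

\title{Optimal rates for detecting a dispersion change\\ in diffusion processes with time-varying outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how small a change in the dispersion of a scalar diffusion can be detected when each of $n$ observations is hit, independently with probability $p$, by an additive outlier whose law may vary over time. The drift is Lipschitz and may also vary over time, the process has bounded fourth moments, the sampling interval satisfies $n^{-1}\le h\le n^{-1/2}$, and the change lies away from the ends of the sample. For fixed $p\in(0,1/2)$, the minimax detection rate is $(n\log n)^{-1/3}+(h/\log n)^{1/2}$ if the outliers are independent of the path. It is $n^{-1/3}+h^{1/2}$ if an outlier may depend on the current and the two adjacent states. In the latter case we obtain the rate for every sequence $p$ bounded away from $1/2$, and the usual rate $n^{-1/2}$ survives exactly when $p=O(n^{-1/4})$. The cube-root lower bounds hold already for an Ornstein-Uhlenbeck process with known drift. CUSUM tests based on filtered levels attain the rates, whereas the size of the trimmed-residual test of Song (2019) can tend to one under such contamination.
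\end{abstract}

\section{Introduction}
The dispersion parameter of a diffusion process measures volatility, and whether it has stayed constant is a basic question when such a process is fitted to financial data. Tests and change point estimators for discrete observations were studied by De Gregorio and Iacus (2008), Song and Lee (2009) and Iacus and Yoshida (2012). See Brutsche and Riepl (2026) for recent minimax theory. With $n$ clean observations, the smallest detectable change in the interior of the sample is of order $n^{-1/2}$.

Outliers can ruin these procedures. Divergence-based estimators were therefore proposed by Lee and Song (2013) and Nakagawa and Shimizu (2026), and Eguchi and Masuda (2025) proved that such estimators keep the rate $n^{-1/2}$ under finitely many spikes and jumps. For the change point problem, Song (2019) introduced a CUSUM test based on trimmed squared residuals. Its null distribution was derived for clean data. In simulations with up to $5\%$ of outliers, identically distributed in size and directed by the sign of the current state, the recommended version kept its level and lost little power. This raises the question of how much of that performance can be guaranteed. The law of the outliers is unknown, and in a change point problem there is little reason to assume that it is constant in time.

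For independent observations, time-varying contamination was studied by Li and Yu (2021) and Tang et al. (2026). The closest sharp result is that of Kotekal and Gao (2024), who extend the Fourier approach of Cai and Jin (2010). If a fixed fraction, below one half, of a Gaussian sample receives arbitrary additive shifts, the optimal errors are of order $(\log n)^{-1/2}$ for the mean and $(\log n)^{-1}$ for the variance. These rates do not carry over to a diffusion, because an outlier perturbs a level and cancels in the next increment. The theory of measurement errors does not answer the question either. Independent Gaussian errors give the rate $n^{-1/4}$ when their variance is fixed and $n^{-1/2}$ when they are of the size of one increment (Gloter and Jacod (2001)). Bibinger et al. (2016) obtain $n^{-1/3}$, but through a different mechanism, namely the sharp edge of a one-sided error distribution.

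The objective of this paper is to find the limit of what any test can do. Suppose that outliers occur independently with probability $p\le\bar p<1/2$, that the drift is Lipschitz and may vary over time, and that the sampling interval satisfies $n^{-1}\le h\le n^{-1/2}$. Under a fourth moment condition, we show that the minimax rate for detecting an interior change is
\begin{equation}\label{rate}
r_n(b):=\frac1{\sqrt n}+\Big(\frac{b^2}{n}\Big)^{1/3}+b\sqrt h .
\end{equation}
Here $b=p$ if an outlier may depend on the current and the adjacent states. If the outliers are independent of the path and $p\ge n^{-1/4+\gamma}$ for some $\gamma>0$, then $b=p/\sqrt{\log n}$. A fixed proportion of outliers thus has a polynomial cost, although a much smaller one than for independent data. To our knowledge, neither the lower nor the upper bounds were known.

Section 2 states the lower bound and constructs tests that attain it. Section 3 returns to the Ornstein-Uhlenbeck design of Song (2019). Section 4 concludes, and the proofs are collected in Section 5.

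\section{Main Result}
Consider the diffusion process
\[
dX_t=a(t,X_t)\,dt+\sigma(t)\,dW_t ,
\]
where $W$ is a standard Wiener process and $X_0$ is non-random. With $t_i=ih$, we observe $Y_0=X_0$ and
\[
Y_i=X_{t_i}+\epsilon_iV_i,\qquad i=1,\dots,n,
\]
where the $\epsilon_i$ are i.i.d.\ Bernoulli variables with success probability $p$, independent of $X$. Both $h$ and $p$ may depend on $n$. We fix constants $L\ge3$ and $\bar p<1/2$ and impose the following conditions.
\begin{enumerate}
\item[\bf A1.] The functions $a$ and $\sigma$ are measurable and non-random. For all $t,x,y$,
\[
|a(t,0)|\le L,\quad |a(t,x)-a(t,y)|\le L|x-y|,\quad 1/L\le\sigma(t)\le L,\quad EX_t^4\le L^4 .
\]
\item[\bf A2.] $n^{-1}\le h\le n^{-1/2}$ and $0<p\le\bar p$.
\end{enumerate}
For suitable $L$ and large $n$, these conditions cover the setting of Song (2019), where $nh\to\infty$ and $nh^2\to0$. The dependence of $a$ on $t$ expresses the requirement, discussed in Remark 2 of that paper, that a change in the drift should not be reported as a change in the dispersion. Ergodicity is not needed.

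We consider two classes of contamination. Neither involves a moment condition.
\begin{enumerate}
\item[$\cE$:] (\emph{exogenous outliers}) $(V_1,\dots,V_n)$ is any random vector independent of $(X,\epsilon)$.
\item[$\cL$:] (\emph{local outliers}) $V_i=g_i(X_{t_{i-1}},X_{t_i},X_{t_{i+1}},\omega)$, where the $g_i$ are any measurable functions and $\omega$ is any random element independent of $(X,\epsilon)$.
\end{enumerate}
Clearly $\cE\subset\cL$. The scheme simulated by Song (2019), in which $V_i$ is a half-normal variable multiplied by $\mathrm{sign}(X_{t_i})$, belongs to $\cL$. Throughout, we set
\[
b=p\ \text{ for the class }\cL,\qquad b=p/\sqrt{\log n}\ \text{ for the class }\cE .
\]

\subsection{Lower bound for all tests}
The hypotheses are
\begin{align*}
H_0:&\quad \sigma(\cdot)\text{ is constant},\\
H_1(\delta):&\quad \sigma(t)=\sigma_11_{\{t\le t^*\}}+\sigma_21_{\{t>t^*\}},\quad \frac1L\le\frac{t^*}{nh}\le1-\frac1L,\quad |\sigma_1^2-\sigma_2^2|\ge\delta .
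\end{align*}
For $\cC\in\{\cE,\cL\}$, define the minimax risk
\[
\cR_n(\delta,\cC)=\inf_{\vartheta}\Big\{\sup_{H_0}E\vartheta+\sup_{H_1(\delta)}E(1-\vartheta)\Big\}.
\]
The infimum is over all tests $\vartheta=\vartheta(Y_0,\dots,Y_n)\in[0,1]$. The suprema are over all models satisfying {\bf A1} and all contaminations in $\cC$.

\begin{thm}\label{T1}
Assume {\bf A2} and let $\cC\in\{\cE,\cL\}$.
\begin{enumerate}
\item[(i)] If $\delta_n=o(r_n(b))$, then $\cR_n(\delta_n,\cC)\to1$.
\item[(ii)] Suppose it is known that $a(t,x)=-x$ and $X_0=0$. The minimax risk still tends to one if $\delta_n=o\big(n^{-1/2}+(b^2/n)^{1/3}\big)$. For $\cC=\cL$, it also tends to one if $\delta_n=o\big(p\sqrt{h/\log n}\big)$.
\end{enumerate}
\end{thm}

\subsection{Robust CUSUM tests attaining the bound}
We first estimate the level of the process at every $\ell$-th sampling time, and then form a CUSUM statistic from these levels. Let
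\[
K=\Big\lceil \frac{2\log n}{-\log\{4p(1-p)\}}\Big\rceil .
\]
For a map $\Psi:\mathbb R^{2K+1}\to\mathbb R$ and an integer $\ell\ge2K+3$, put $N=\lfloor n/\ell\rfloor-4$ and
\[
\hat x_j=\Psi\big((Y_{j\ell+i}/\sqrt h)_{|i|\le K}\big),\qquad U_j=(\hat x_{j+2}-\hat x_{j+1})(\hat x_{j+3}-\hat x_j).
\]
The variable $U_j$ is a squared increment with the first-order autocovariance correction of Zhou (1996). Define
\[
\hat\sigma_n^2(\Psi,\ell)=\frac1{N\ell}\sum_{j=1}^NU_j,\qquad
D_n(\Psi,\ell)=\frac1{N\ell}\max_{1\le k\le N}\Big|\sum_{j=1}^kU_j-\frac kN\sum_{j=1}^NU_j\Big| .
\]
The lag that attains the optimal rate is
\[
\ell(b)=\max\big\{2K+3,\lceil\ell_*\rceil\big\},\qquad \ell_*=\min\big\{(b^4n)^{1/3},\,b/\sqrt h\big\}.
\]

For local outliers, we clip the central observation successively to intervals around the medians of growing windows, in the spirit of Lepski (1990). For $y=(y_i)_{|i|\le K}$, let $\med_k(y)$ be the median of $y_{-k},\dots,y_k$. Set $\Phi_0(y)=y_0$, let $\Phi_k(y)$ be the point of
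\[
\big[\med_k(y)-2(1+k)^4,\ \med_k(y)+2(1+k)^4\big]
\]
nearest to $\Phi_{k-1}(y)$, and write $\Phi=\Phi_K$.

For exogenous outliers, we reduce the bias of $\Phi$ by deconvolving the Gaussian increments in the window (cf.\ Stefanski and Carroll (1990)). Given $\gamma>0$, let $\Omega^2=\gamma\log n/(16L^2)$. Let $\zeta_i=(1+|i|)^2\zeta_i^0$ for $|i|\le K$, where the $\zeta_i^0$ are i.i.d.\ with density proportional to $\{\sin(t/20)/t\}^{20}$. For real $s$, define
\[
F(y)=\frac1\Omega E\,\Phi(\Omega y+\zeta),\qquad
\Psi_s=\sum_{r=0}^\infty\frac{(-s/2)^r}{r!}\,\cD^rF,\qquad
\cD=\sum_{|i|,|k|\le K}\Gamma_{ik}\,\partial_i\partial_k ,
\]
where $\Gamma_{ik}=\min(|i|,|k|)1_{\{ik>0\}}$. The series converges, as shown in the proof of Lemma \ref{L4}. We estimate $s$ by
\[
\hat s=\big(\lfloor\hat\sigma_n^2(\Phi,\ell(p))\log n\rfloor-1\big)/\log n .
\]

\begin{thm}\label{T2}
Assume {\bf A1} and {\bf A2}. Let $\delta_n/r_n(b)\to\infty$, and choose $c_n$ with $c_n/r_n(b)\to\infty$ and $c_n/\delta_n\to0$.
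\begin{enumerate}
\item[(i)] For $\cC=\cL$, reject $H_0$ if $D_n(\Phi,\ell(p))>c_n$.
\item[(ii)] For $\cC=\cE$, assume further that $p\ge n^{-1/4+\gamma}$ for a fixed $\gamma>0$. Reject $H_0$ if $D_n(\Phi,\ell(p))>n^{-1/5}$ or $D_n(\Psi_{\hat s},\ell(b))>c_n$.
\end{enumerate}
In each case, the error probabilities tend to zero uniformly over $H_0$ and $H_1(\delta_n)$. In particular, $\cR_n(\delta_n,\cC)\to0$.
\end{thm}

Theorems \ref{T1} and \ref{T2} together identify (\ref{rate}) as the minimax rate. When a slightly longer lag is affordable, the usual critical values can be used.

\begin{thm}\label{T3}
Assume {\bf A1} and {\bf A2}. Let $\ell/K^2\to\infty$, $np^4/\ell^3\to0$ and $n\ell h^2\to0$. Then under $H_0$, for every sequence of contaminations in $\cL$,
\[
T_n^*:=\sqrt{\frac N6}\,\frac{D_n(\Phi,\ell)}{\hat\sigma_n^2(\Phi,\ell)}\stackrel{d}{\longrightarrow}\sup_{0\le t\le1}|W_t^o| ,
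\]
where $W^o$ is a standard Brownian bridge. Under $H_1(\delta_n)$ with $\delta_n\sqrt{n/\ell}\to\infty$, we have $T_n^*\to\infty$ in probability.
\end{thm}

\noindent{\bf Remark 1.} The rate has a simple explanation. Outliers can displace the apparent level of the process by an amount of order $b\sqrt h$ without leaving a trace (Lemma \ref{L1}). A displacement that fluctuates over $\ell$ sampling intervals imitates a change of order $b^2/\ell$ in $\sigma^2$. To expose it one must use increments over more than $\ell$ intervals, where the sampling error is $\sqrt{\ell/n}$ and the drift contributes $\ell h$. The minimum over $\ell\ge1$ of the sum of these three terms is of order $r_n(b)$.

\vspace{0.2cm}
\noindent{\bf Remark 2.} The least favorable outliers are small: their scale is at most that of one increment. For the class $\cE$, they are i.i.d.\ under the alternative, and independent but not identically distributed under each null model. Thus the lower bound does not need serially dependent outliers.

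\vspace{0.2cm}
\noindent{\bf Remark 3.} Since $V_i=0$ is allowed, $p$ only has to be an upper bound for the contamination probability, which may itself vary over time.

\section{The Ornstein-Uhlenbeck example}
The simulations of Song (2019) use the null model $dX_t=-X_tdt+dW_t$, $X_0=0$, with $h=n^{-3/4}$ and fixed $p$. In this design the second term of (\ref{rate}) dominates. By Theorems \ref{T1}(ii) and \ref{T2}, the optimal rate is $(n\log n)^{-1/3}$ for $\cE$ and $n^{-1/3}$ for $\cL$, whether or not the drift is known. Theorem \ref{T3} applies whenever $\ell/n^{1/3}\to\infty$ and $\ell/n^{1/2}\to0$. Hence the test $T_n^*>1.358$ has asymptotic size $5\%$, and its rate can be brought arbitrarily close to $n^{-1/3}$.

For comparison, the statistic of Song (2019) is
\[
T_n^f=\frac1{\sqrt n\,\hat\tau_n}\max_{1\le k\le n}\Big|\sum_{i=1}^kf(\hat Z_i^2)-\frac kn\sum_{i=1}^nf(\hat Z_i^2)\Big|,\qquad
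\hat Z_i=\frac{Y_i-Y_{i-1}+\hat\theta hY_{i-1}}{\sqrt h\,\hat\sigma}.
\]
Here $f(x)=\min(x,M)$ or $f(x)=\min\{x,(2M-x)_+\}$ for a fixed $M>0$, and $\hat\tau_n^2$ is the sample variance of the $f(\hat Z_i^2)$. The next result does not conflict with the limit theorem of that paper, which concerns clean data.

\begin{prop}\label{P1}
In the null model above, assume {\bf A2} with $p$ fixed. Let $V_i=0$ for $i\le n/2$, and let the remaining $V_i$ be i.i.d.\ $N(0,1)$, independent of $(X,\epsilon)$. If the estimator $(\hat\theta,\hat\sigma)$ takes values in a fixed compact subset of $\mathbb R\times(0,\infty)$, then $T_n^f\to\infty$ in probability for both choices of $f$.
\end{prop}

\section{Concluding remarks}
We have found the minimax rate for detecting a dispersion change under two classes of time-varying outliers. For a fixed contamination probability, no choice of robust estimator or trimming function can retain the rate $n^{-1/2}$ uniformly over either class. Tests based on filtered levels attain the best possible rate. Their constants were chosen to simplify the proofs, and we have not examined their finite sample performance.

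Several questions remain. If an outlier may depend on the current state only, the class lies between $\cE$ and $\cL$, and our results give its rate up to a factor of at most $\sqrt{\log n}$. The same gap remains for $\cE$ in the window $n^{-1/4}\ll p\le n^{-1/4+o(1)}$. Finally, the exact lower bound $b\sqrt h$ uses changes in the drift. For a drift that is constant in time, we have proved it only for $\cL$ and up to a factor $\sqrt{\log n}$.

\section{Proofs}
We write $A_n\les B_n$ if $A_n\le CB_n$ for all large $n$. Except in the proof of Proposition \ref{P1}, the constants depend only on $L$, $\bar p$ and $\gamma$, and $O_P$ bounds are uniform in the same sense. The total variation distance is $d_{TV}$, and $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Applied to random variables, these symbols refer to their laws. Recall that $d_{TV}^2\le d_H^2\le KL$ and that $d_H^2$ is subadditive over products. Products of vectors, such as $\epsilon V$, are taken coordinatewise.

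\subsection{The lower bound}
We use the processes $dX_t=(\mu(t)-X_t)dt+\sigma(t)dW_t$, $X_0=0$, where $\mu$ and $\sigma$ take constant values $\mu_i\in[-1,1]$ and $\sigma_i\in[1,2]$ on $(t_{i-1},t_i]$. They satisfy {\bf A1}, since $\|X_t\|_4\le1+3^{1/4}\sqrt2<3$.

Put $\varrho=e^{-h}$. In this subsection, states and outliers are measured in units of $\{(1-\varrho^2)/2\}^{1/2}$. The vector $x=(x_1,\dots,x_n)$ of sampled states then satisfies
\[
(Ax)_i:=x_i-\varrho x_{i-1}=\lambda\mu_i+\sigma_iZ_i,\qquad \lambda^2=2\tanh(h/2)\ge h/2,
\]
where $x_0=0$ and the $Z_i$ are i.i.d.\ $N(0,1)$. Let $\varphi$ be the $N(0,1/4)$ density and $\varphi_2=\varphi*\varphi$.

The first lemma shows that outliers can imitate any small displacement of the whole path. Its two one-dimensional constructions follow the familiar arguments for Huber's model (Chen et al. (2018)) and for mean shifts (Cai and Jin (2010), Kotekal and Gao (2024)).

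\begin{lm}\label{L1}
For $\cC\in\{\cE,\cL\}$, there are an absolute constant $c_1>0$ and a density $q$, depending only on $\cC$ and $n$, with the following property. Let the $V_i^*$ be i.i.d.\ with density $q$, independent of $(X,\epsilon)$. If $\sigma\equiv1$, then for every $\mu$ and every $B\in\mathbb R^n$ with $\|B\|_\infty\le c_1b$, there is a contamination $V$ in $\cC$ such that
\[
d_{TV}\big(x+\epsilon V,\ x+B+\epsilon V^*\big)\les1/n .
\]
\end{lm}
\begin{proof}
The covariance matrix of $x$ is $(A^TA)^{-1}$, and $A^TA$ is tridiagonal with norm at most 4. Take $\omega^0\sim N(0,\frac14I-\frac1{16}A^TA)$ independent of $(X,\epsilon)$, and set
\begin{equation}\label{split}
\nu=\tfrac14A^TA(x-Ex)+\omega^0,\qquad w=x-\nu .
\end{equation}
Then $\mathrm{Cov}(\nu)=\mathrm{Cov}(\nu,x)=\frac14I$. Hence the $\nu_i$ are i.i.d.\ with density $\varphi$ and independent of $w$. Also, $\nu_i$ is a function of $x_{i-1},x_i,x_{i+1}$ and $\omega^0$. The vector $x+B+\epsilon V^*$ is the sum of $w$ and an independent vector whose coordinates are independent with densities
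\begin{equation}\label{target}
\{(1-p)\varphi+p\,\varphi*q\}(\cdot-B_i).
\end{equation}

For $\cC=\cL$, take $q=\varphi$. For $|s|\le1$ we have $|\varphi(t-s)-\varphi(t)|\les|s|\varphi_2(t-s)$. So if $c_1$ is small and $|s|\le c_1p$, then
\[
q_s(t)=\varphi_2(t-s)+\frac{1-p}p\{\varphi(t-s)-\varphi(t)\}
\]
is a probability density. Draw independent $\nu_i'$ with densities $q_{B_i}$, and let $V_i=\nu_i'-\nu_i$. This contamination belongs to $\cL$, and
\[
x_i+\epsilon_iV_i=w_i+(1-\epsilon_i)\nu_i+\epsilon_i\nu_i' .
\]
The variable added to $w_i$ has density $(1-p)\varphi+pq_{B_i}$, which equals (\ref{target}). The distance is therefore zero.

For $\cC=\cE$, fix a real Schwartz function $\kappa_0$ whose Fourier transform equals one on $[-1,1]$. Put $\Omega_0^2=32\log n$, $\kappa(t)=\Omega_0\kappa_0(\Omega_0t)$ and $q(t)=\Omega_0/\{\pi(1+\Omega_0^2t^2)\}$. For $\Omega_0|s|\le1$ we have $|\kappa(t-s)-\kappa(t)|\les\Omega_0|s|\,q(t-s)$. So if $c_1$ is small and $|s|\le c_1p/\sqrt{\log n}$, then
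\[
q_s(t)=q(t-s)+\frac{1-p}p\{\kappa(t-s)-\kappa(t)\}
\]
is a probability density. Draw independent $V_i$ with densities $q_{B_i}$. The density of $\nu_i+\epsilon_iV_i$ differs from (\ref{target}) by $(1-p)\{g-g(\cdot-B_i)\}$, where $g=\varphi-\varphi*\kappa$. The transform $\hat g(u)=e^{-u^2/8}\{1-\hat\kappa_0(u/\Omega_0)\}$ vanishes for $|u|\le\Omega_0$. By the Cauchy-Schwarz inequality and Plancherel's identity,
\[
\|g\|_1\les\|\hat g\|_2+\|\hat g'\|_2\les e^{-\Omega_0^2/16}=n^{-2}.
\]
Summing over the $n$ coordinates completes the proof.
\end{proof}

Next, we imitate additional variance by a bounded random mean with matching moments, as in Wang et al. (2008).

\begin{lm}\label{L2}
Let $Z\sim N(0,1)$, let $R$ be an independent uniform random sign, and let $0<\delta\le1/2$. Then
\[
d_H^2\big(Z,\sqrt{1+\delta}\,Z\big)\les\delta^2,\qquad d_H^2\big(Z+\sqrt\delta R,\sqrt{1+\delta}\,Z\big)\les\delta^4 .
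\]
\end{lm}
\begin{proof}
Let $S$ be $0$ or $\sqrt\delta R$, and let $S'\sim N(0,\delta)$ be independent of $Z$. Relative to $N(0,1)$, the variable $Z+S$ has density $g=\sum_kE[S^k]He_k/k!$, where the Hermite polynomials $He_k$ are orthogonal with squared norms $k!$. The density $\tilde g$ of $Z+S'$ has the analogous expansion. We have $g\ge e^{-\delta/2}$ and $0\le ES^k\le ES'^k\le(\delta^kk!)^{1/2}$. Therefore
\[
d_H^2(Z+S,Z+S')\le e^{\delta/2}E\{g(Z)-\tilde g(Z)\}^2\le e^{\delta/2}\sum_{k\ge k_0}\delta^k,
\]
where $k_0$ is the first order at which the moments differ. It equals 2 in the first case and 4 in the second.
\end{proof}

\noindent{\bf Proof of Theorem \ref{T1}}\\
Let $n^{-3/4}\le\delta\le1/2$. Let $\ell$ be the largest of $1,2,4,\dots$ with $16\delta\ell\le c_1^2b^2$, and put $\ell=1$ if there is none. In either case,
\begin{equation}\label{ell}
\max(1,b^2/\delta)\les\ell\les n^{3/4}.
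\end{equation}
Put $n_0=n-\ell\lfloor n/(2\ell)\rfloor$, so that $n_0/n\to1/2$. As the alternative, take $\mu\equiv0$ and $\sigma_i^2=1+\delta1_{\{i>n_0\}}$, with the outliers $V^*$ of Lemma \ref{L1}. Denote its vector of states by $x'$.

Divide $\{n_0+1,\dots,n\}$ into blocks of length $\ell$. The orthonormal Haar basis of a block consists of one constant vector and $\ell-1$ wavelets. Multiply every basis vector by $\sqrt\delta$ and by an independent uniform sign. Let $\psi\in\mathbb R^n$ be the sum of the resulting wavelets, and $\chi\in\mathbb R^n$ the sum of the resulting constant vectors.

Among the wavelets with support of length $2^r$, at most one contributes to a given partial sum $\bar\psi_i=\sum_{k\le i}\psi_k$. Its contribution is at most $\sqrt\delta\,2^{r/2}/2$ in absolute value. Hence $|\bar\psi_i|\le2\sqrt{\delta\ell}$ for every choice of signs. For $B=A^{-1}\psi$, summation by parts gives
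\[
|B_i|=\Big|\bar\psi_i-(1-\varrho)\sum_{k<i}\varrho^{i-1-k}\bar\psi_k\Big|\le4\sqrt{\delta\ell}.
\]
Thus $\|B\|_\infty\le c_1b$ if $\ell>1$, while $B=0$ if $\ell=1$.

To each choice of signs we attach a null model with $\sigma\equiv1$, a vector $\mu$ specified below, and the contamination that Lemma \ref{L1} provides for $B$. Let $\bar P_0$ be the law of the observations averaged over the signs, and $P_1$ their law under the alternative. The largest size of a test is at least its average size, and adding the independent vector $\epsilon V^*$ does not increase distances. Since $A$ is invertible, we obtain
\begin{equation}\label{mix}
1-\cR_n(\delta,\cC)\le d_{TV}(\bar P_0,P_1)\les\frac1n+d_H\big(Z+\psi+\lambda\mu,\ Ax'\big),
\end{equation}
where $Z=(Z_1,\dots,Z_n)$ and the signs on the right are random.

First take $\mu\equiv0$, so that the drift is $-x$ in all models. Express both vectors in (\ref{mix}) in the Haar bases, keeping the first $n_0$ coordinates unchanged. Each vector then has independent coordinates. By Lemma \ref{L2}, a wavelet coordinate contributes $O(\delta^4)$ to $d_H^2$, and a constant coordinate contributes $O(\delta^2)$. In view of (\ref{ell}),
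\begin{equation}\label{low1}
d_H^2\les n\delta^4+n\delta^2/\ell\les n\delta^4+\min(n\delta^2,\,n\delta^3/b^2).
\end{equation}

Next take $\mu=\chi/\lambda$. Then $\mu_i^2\le\delta/(\ell\lambda^2)\les\delta^2/(b^2h)$, so this choice is permitted when $\delta\le c_2b\sqrt h$ for a small constant $c_2$. Now the constant coordinates also contribute $O(\delta^4)$, and
\begin{equation}\label{low2}
d_H^2\les n\delta^4 .
\end{equation}

The risk is non-increasing in $\delta$, so we may replace $\delta_n$ by $\max(\delta_n,n^{-3/4})$. By {\bf A2}, $r_n(b)\les n^{-1/4}$, and thus $\delta_n=o(r_n(b))$ implies $n\delta_n^4\to0$. We use (\ref{low2}) for those $n$ at which $b\sqrt h$ is the largest term of $r_n(b)$, and (\ref{low1}) for the others. This proves (i). The bound (\ref{low1}) alone gives the first assertion of (ii).

For the last assertion, let $\delta=o(p\sqrt{h/\log n})$ and $n_0=\lfloor n/2\rfloor$. Take $\mu\equiv0$ and $\sigma\equiv1$, and recall the decomposition (\ref{split}). For a density $g$, write $g^{[s]}(t)=(1+\delta)^{-1}g\{(t-s)/(1+\delta)\}$. For small $|s|$ and $\delta$, the mean value theorem gives $|\varphi^{[s]}-\varphi|\les(|s|+\delta)\varphi_2^{[s]}$. Hence, for a small constant $c_3$ and large $n$,
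\[
\varphi_2^{[s]}+\frac{1-p}p\big(\varphi^{[s]}-\varphi\big)
\]
is a density whenever $|s|\le c_3p$. If $i>n_0$ and $|\delta w_i|\le c_3p$, generate $\nu_i'$ from this density with $s=\delta w_i$, using an independent uniform variable, and set $V_i=\nu_i'-\nu_i$. Otherwise set $V_i=0$. This contamination belongs to $\cL$.

The $w_i$ are centered Gaussian variables with variances $O(1/h)$, so $\max_i|\delta w_i|\le c_3p$ with probability tending to one. Given any such $w$, the observations have the same conditional law as $\tilde x+\epsilon\tilde V$, where
\[
(\tilde x_i,\tilde V_i)=(x_i,0)\ \text{ for }i\le n_0,\qquad(\tilde x_i,\tilde V_i)=(1+\delta)(x_i,V_i^*)\ \text{ for }i>n_0 .
\]
Compare $\tilde x$ with the sampled process whose dispersion changes from $1$ to $1+\delta$ at $t_{n_0}$. The two Markov chains have the same transitions, except that the conditional mean at step $n_0+1$ differs by $\delta\varrho x_{n_0}$. Their total variation distance is thus $O(\delta E|x_{n_0}|)=O(\delta/\sqrt h)=o(1)$. Since $(1+\delta)^2-1\ge\delta$, the proof is complete.
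\hfill$\Box$

\subsection{The upper bound}
From now on, for real $u\ge0$, we write
\[
x_u=\frac{X_{uh}}{\sqrt h},\qquad m_u=\frac1{\sqrt h}\int_0^{uh}\sigma(t)\,dW_t .
\]
By {\bf A1}, the derivative of $x_u-m_u$ has $L^4$ norm $O(\sqrt h)$. A \emph{Gaussian window} is a vector distributed as $(m_{k+i}-m_k)_{|i|\le K}$ for some integer $k\ge K$. When a single window is considered, $\epsilon=(\epsilon_i)_{|i|\le K}$ denotes its Bernoulli variables, and $G=\{\sum_i\epsilon_i\le K\}$.

The map $\Phi$ is odd and non-decreasing in each coordinate. It is also equivariant, meaning that adding a constant to all coordinates adds that constant to $\Phi$. The last two properties make it 1-Lipschitz for the maximum norm.

\begin{lm}\label{L3}
Let $z=(z_i)_{|i|\le K}$ be independent of $\epsilon$, with $z\stackrel d=-z$ and $\|z_i\|_{16}\les(1+|i|)^2$. Then for any random vector $v$, which may depend on $(z,\epsilon)$,
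\[
\|1_G\Phi(z+\epsilon v)\|_4\les1,\qquad |E[1_G\Phi(z+\epsilon v)]|\les p .
\]
\end{lm}
\begin{proof}
Let $J_1$ be the least positive integer such that $|z_i|\le J_1(1+|i|)^3$ for all $i$. Let $J_2$ be the least positive integer such that $\sum_{|i|\le k}\epsilon_i\le k$ whenever $J_2\le k\le K$. We have $EJ_1^{16}\les\sum_i(1+|i|)^{-16}\les1$. Both unconditionally and given any one event $\{\epsilon_i=1\}$,
\[
P(J_2>r)\le\sum_{k\ge r}P\{\mathrm{Bin}(2k+1,\bar p)\ge k\}\les e^{-cr}
\]
for some $c>0$. So $J=\max(J_1,J_2)$ has a bounded sixteenth moment in both cases.

Work on $G$, and let $y$ be either $z$ or $z+\epsilon v$. Suppose first that $J\le K$. For $J\le k\le K$, most of $y_{-k},\dots,y_k$ are uncontaminated, so $|\med_k(y)|\le(1+k)^4$. Hence $|\Phi_J(y)|\le3(1+J)^4$, and the $k$-th clipping interval contains $[-(1+k)^4,(1+k)^4]$. It follows that $|\Phi_k(y)|$ is non-increasing for $k\ge J$ and that $\Phi_k(y)=\Phi_{k-1}(y)$ for $k>2J$. Thus
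\[
|\Phi(y)|\le3(1+J)^4,\qquad\Phi(y)=\Phi_{\min(2J,K)}(y).
\]
Both statements also hold if $J>K$, because $|\med_K(y)|\le J(1+K)^3$ on $G$.

The first statement gives the moment bound. By the second, $\Phi(z+\epsilon v)=\Phi(z)$ on $G$ unless $\epsilon_i=1$ for some $|i|\le2J$. Therefore
\[
E\big[1_G|\Phi(z+\epsilon v)-\Phi(z)|\big]\le6p\sum_iE\big[(1+J)^41_{\{2J\ge|i|\}}\,\big|\,\epsilon_i=1\big]\les p\sum_i(1+|i|)^{-2}\les p .
\]
Finally, $E[1_G\Phi(z)]=0$ by independence and symmetry.
\end{proof}

\begin{lm}\label{L4}
Suppose that $0\le s\le\sigma^2(t)\le s+3/\log n$ for all $t$, and put $\Lambda=K^4n^{\gamma/8}$. Then $\Psi_s$ is equivariant and $O(\Lambda)$-Lipschitz for the maximum norm. For any Gaussian window $z$ independent of $\epsilon$ and any non-random $v$,
\[
\|1_G\Psi_s(z+\epsilon v)\|_4\les\Lambda,\qquad|E[1_G\Psi_s(z+\epsilon v)]|\les p/\sqrt{\log n}.
\]
\end{lm}
\begin{proof}
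The variable $\zeta_i^0$ is symmetric with a finite sixteenth moment, and its characteristic function vanishes outside $[-1,1]$. Hence $F$ is smooth and equivariant. Each $\partial_kF$ is bounded by one and has Fourier transform supported in $\prod_i[-\Omega_i,\Omega_i]$, where $\Omega_i=\Omega/(1+|i|)^2$. For bounded functions $g$ with this spectral support, Bernstein's inequality states that $\|\partial_ig\|_\infty\le\Omega_i\|g\|_\infty$. Moreover,
\[
\sum_{i,k}\Gamma_{ik}\Omega_i\Omega_k\le2\Omega^2\sum_{r\ge1}\Big\{\sum_{i\ge r}(1+i)^{-2}\Big\}^2\le2\Omega^2\sum_{r\ge1}r^{-2}\le4\Omega^2 ,
\]
so $\|\cD g\|_\infty\le4\Omega^2\|g\|_\infty$. We also have $\|\cD F\|_\infty\le\sum_{i,k}\Gamma_{ik}\Omega_i\les K^2\Omega$. Thus, for every real $s$, the series defining $\Psi_s$ converges uniformly together with its derivatives. For $0\le s\le L^2$ we have $e^{2s\Omega^2}\le n^{\gamma/8}$, and so
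\[
\|\partial_k\Psi_s\|_\infty\le n^{\gamma/8},\qquad\|\Psi_s-F\|_\infty\les K^2n^{\gamma/8}.
\]
The first inequality gives the Lipschitz bound. The derivatives of $F$ are unchanged when a constant is added to all coordinates, so $\Psi_s$ is equivariant. On $G$, the last clipping step shows that $|F(z+\epsilon v)|\le\|z\|_\infty+O(K^4)$, which yields the moment bound.

For the mean, write $z\stackrel d=z'+z''$, where $z'\sim N(0,s\Gamma)$ and $z''$ is an independent centered Gaussian vector with $\mathrm{Var}(z_i'')\le3|i|/\log n$. Expand $\Psi_s(y+z')$ in its Taylor series at $y$. By Bernstein's inequality, the term of order $k\ge1$ is at most $(\sum_i\Omega_i|z_i'|)^k/k!$ times a factor free of $k$ and $z'$. We may therefore take expectations termwise and rearrange, obtaining
\[
E\Psi_s(y+z')=\sum_{r\ge0}\frac{(s/2)^r}{r!}\cD^r\Psi_s(y)=F(y).
\]
Since $v$ is non-random, it follows that
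\[
E[1_G\Psi_s(z+\epsilon v)]=\Omega^{-1}E\big[1_G\Phi(\Omega z''+\zeta+\epsilon\,\Omega v)\big].
\]
Lemma \ref{L3} applies to $\Omega z''+\zeta$ and bounds the right side by $O(p/\Omega)$.
\end{proof}

The bias of a filter can be an irregular function of the state. The following lemma will show that such a function is nearly uncorrelated with the preceding increments.

\begin{lm}\label{L5}
Assume {\bf A1}. For $0<u<u'$, let $\Delta=(x_r-x_u)_{u\le r\le u'}$ and $\Delta^0=(m_r-m_u)_{u\le r\le u'}$. Then
\[
d_H^2\big(\Law(\Delta,x_{u'}),\ \Law(\Delta^0)\otimes\Law(x_{u'})\big)\les(u'-u)(h+1/u).
\]
\end{lm}
\begin{proof}
Let
\[
Q_0=\Law(\Delta,x_{u'}),\quad Q_1=\Law(\Delta^0,x_u+m_{u'}-m_u),\quad Q_2=\Law(\Delta^0)\otimes\Law(x_u).
\]
Removing the drift on $[uh,u'h]$ turns $Q_0$ into $Q_1$. Girsanov's theorem and {\bf A1} give $KL(Q_0\|Q_1)\les(u'-u)h$.

Put $\tau=\min(uh,1)$ and fix $c\in\mathbb R$. Let $\phi$ vanish up to time $uh-\tau$ and then move linearly to $c$ at time $uh$. On $[uh-\tau,uh]$, the process $X+\phi$ has drift function $a(t,\cdot-\phi(t))+\phi'(t)$, which differs from $a$ by at most $|c|(L+1/\tau)$. Hence
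\[
KL\big(\Law(X_{uh}+c)\,\|\,\Law(X_{uh})\big)\les c^2/\tau .
\]
As $\Delta^0$ is independent of $x_u$, we may condition on it and take $c=\sqrt h(m_{u'}-m_u)$. This gives $KL(Q_1\|Q_2)\les(u'-u)h/\tau$.

By the triangle inequality, $d_H^2(Q_0,Q_2)\les(u'-u)(h+1/u)$. Passing to the second marginals gives the same bound for $d_H^2(x_{u'},x_u)$. One more use of the triangle inequality proves the lemma.
\end{proof}

Put $\eta_j=m_{(j+1)\ell}-m_{j\ell}$ and $U_j^0=\eta_{j+1}(\eta_j+\eta_{j+1}+\eta_{j+2})$. The next proof uses a forward-backward martingale decomposition, an idea due to Lyons and Zheng (1988), and needs no mixing condition.

\begin{lm}\label{L6}
Assume {\bf A1} and {\bf A2}, and let the contamination belong to $\cC\in\{\cE,\cL\}$. Let $2K+3\le\ell\le\min(1/h,n/10)$, $\Lambda\ge1$ and $\Lambda K\les\sqrt\ell$. Suppose that $\Psi$ is equivariant and $O(\Lambda)$-Lipschitz for the maximum norm. Suppose also that for every Gaussian window $z$ independent of $\epsilon$,
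\begin{equation}\label{filter}
\|1_G\Psi(z+\epsilon v)\|_4\les\Lambda,\qquad|E[1_G\Psi(z+\epsilon v)]|\les b,
\end{equation}
for all random $v$ if $\cC=\cL$, and for all non-random $v$ if $\cC=\cE$. Then
\[
\frac1{N\ell}\max_{1\le k\le N}\Big|\sum_{j=1}^k(U_j-U_j^0)\Big|=O_P\Big(\frac{\Lambda/\sqrt\ell+\sqrt{\ell h}}{\sqrt N}+\frac{b^2}\ell+\ell h\Big).
\]
\end{lm}
\begin{proof}
We condition on $\omega$, or on $V$ if $\cC=\cE$. The bounds below do not depend on its value. Let $G_j$ be the event $G$ for the window centered at $j\ell$, and set
\[
e_j=1_{G_j}(\hat x_j-x_{j\ell}),\qquad\xi_j=x_{(j+1)\ell}-x_{j\ell},\qquad\beta=b+\ell\sqrt h .
\]
By Chernoff's bound, $P(G_j^c)\le\{4p(1-p)\}^K\le n^{-2}$. So, outside an event of probability at most $1/n$, we may replace every $\hat x_j$ by $x_{j\ell}+e_j$.

\emph{Step 1: conditional means.} Let $\mathcal F_u$ be generated by the $x_r$ and $\epsilon_i$ with $r,i\le u$, and $\mathcal B_u$ by those with $r,i\ge u$. Attach to $\xi_j$ the interval $[j\ell,(j+1)\ell]$, and to $e_j$ the interval $[j\ell-K-1,j\ell+K+1]$. Let $S$ be one of these variables and $[u,u']$ its interval. Then $S$ is a function of $(x_r)_{u\le r\le u'}$ and $(\epsilon_i)_{u<i<u'}$. By the Markov property,
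\[
S^+:=E[S|\mathcal F_u]\ \text{ is a function of }x_u,\qquad S^-:=E[S|\mathcal B_{u'}]\ \text{ is a function of }x_{u'} .
\]
We claim that, for $j\ge1$,
\begin{equation}\label{cond}
\|\xi_j\|_4\les\sqrt\ell,\qquad\|e_j\|_4\les\Lambda,\qquad\|S^+\|_4\les\beta,\qquad\|S^-\|_{4/3}\les\beta+\sqrt{\ell/j}.
\end{equation}

Indeed, $d_j:=\xi_j-\eta_j$ satisfies $\|d_j\|_4\les\ell\sqrt h$. By equivariance and the Lipschitz bound, $e_j$ differs from $1_{G_j}\Psi(z+\epsilon v)$ by $O(\Lambda K\sqrt h)$ in $L^4$, where $z_i=m_{j\ell+i}-m_{j\ell}$ and $v_i=V_{j\ell+i}/\sqrt h$. This $z$ and the Bernoulli variables of the window are independent of $\mathcal F_u$, so (\ref{filter}) applies conditionally on $\mathcal F_u$. Since $\Lambda K\sqrt h\les\sqrt{\ell h}\le1$, the first three bounds follow.

For the last bound, regard $S$ as a function of $\Delta$, $x_{u'}$ and the Bernoulli variables. Let $P$ be their joint law. Let $Q$ be the law under which the three are independent, $\Delta$ is distributed as $\Delta^0$, and the other two marginals are unchanged. By (\ref{filter}) if $S=e_j$, and directly if $S=\xi_j$,
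\[
|E_Q[S|x_{u'}]|\les b,\qquad\|S\|_{L^4(Q)}\les\sqrt\ell .
\]
Since $u'-u\le\ell$ and $u\ge j\ell/2$, Lemma \ref{L5} gives $d_H^2(P,Q)\les\ell h+1/j$. For any $g=g(x_{u'})$ with $\|g\|_4\le1$, the Cauchy-Schwarz inequality now yields
\[
|E_P[Sg]|\le|E_Q[Sg]|+d_H(P,Q)\big(\|Sg\|_{L^2(P)}+\|Sg\|_{L^2(Q)}\big)\les b+\sqrt{\ell(\ell h+1/j)} .
\]
The last bound in (\ref{cond}) follows by duality.

\emph{Step 2: products.} Let each of $(S_j)$ and $(\tilde S_j)$ be one of the sequences $(\xi_{j+i})_j$ or $(e_{j+i})_j$ with a fixed $i\in\{0,1,2,3\}$, at least one being of the second kind. Suppose that the interval of $S_j$ ends no later than that of $\tilde S_j$ begins. Write
\[
S_j\tilde S_j=S_j(\tilde S_j-\tilde S_j^+)+(S_j-S_j^-)\tilde S_j^++S_j^-\tilde S_j^+ .
\]
Within each sequence, the intervals have disjoint interiors. Thus the first terms are martingale differences for $(\mathcal F_u)$. The second terms are reverse martingale differences for $(\mathcal B_u)$, because $\tilde S_j^+$ is a function of a state at or after the end of the interval of $S_j$. By (\ref{cond}), both have $L^2$ norms $O(\Lambda\sqrt\ell)$. For the third terms, H\"older's inequality gives
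\[
\sum_{j=1}^NE|S_j^-\tilde S_j^+|\les\beta(N\beta+\sqrt{N\ell})\les N\beta^2,
\]
where we used $1\le nh\les N\ell h$. By Doob's inequality, applied in each direction of time,
\begin{equation}\label{prod}
E\max_{k\le N}\Big|\sum_{j=1}^kS_j\tilde S_j\Big|\les\Lambda\sqrt{N\ell}+N\beta^2 .
\end{equation}

\emph{Step 3: expansion.} With $C_j=e_{j+1}(\xi_j+\xi_{j+1})$, direct multiplication gives
\begin{align*}
U_j={}&\xi_{j+1}(\xi_j+\xi_{j+1}+\xi_{j+2})+(C_{j+1}-C_j)\\
&+\xi_je_{j+2}-e_{j+1}\xi_{j+2}+\xi_{j+1}e_{j+3}-e_j\xi_{j+1}+(e_{j+2}-e_{j+1})(e_{j+3}-e_j).
\end{align*}
The second line consists of eight products, each covered by (\ref{prod}). The terms $C_{j+1}-C_j$ telescope, and $E\max_j|C_j|\le(\sum_jEC_j^2)^{1/2}\les\Lambda\sqrt{N\ell}$.

It remains to replace $\xi$ by $\eta$ in the first term. The difference is a sum of products $d_id_k$ and $\eta_id_k$ with $i,k\in\{j,j+1,j+2\}$, and $E|d_id_k|\les\ell^2h$. Let
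\[
d_k'=\sqrt h\int_{k\ell}^{(k+1)\ell}a(uh,X_{j\ell h})\,du .
\]
By {\bf A1}, $\|d_k'\|_4\les\ell\sqrt h$ and $\|d_k-d_k'\|_2\les\ell^{3/2}h$. Hence $E|\eta_i(d_k-d_k')|\les\ell^2h$. For fixed $i-j$ and $k-j$, the variables $\eta_id_k'$ are martingale differences in $j$ with $L^2$ norms $O(\ell\sqrt{\ell h})$. The expected maximal partial sum of all these terms is therefore $O(\sqrt N\ell\sqrt{\ell h}+N\ell^2h)$. Adding the bounds and dividing by $N\ell$ proves the lemma.
\end{proof}

\noindent{\bf Proof of Theorem \ref{T2}}\\
We check the conditions of Lemma \ref{L6} for $\ell=\ell(b)$. We always have $K\les\log n$ and $\ell\les n^{1/3}$.

In case (i), Lemma \ref{L3} gives (\ref{filter}) for $\Psi=\Phi$ with $\Lambda=1$. If $p\le n^{-1/8}$, then $K\les1$, and otherwise $\ell_*\ge n^{1/8}$. In case (ii), consider first a non-random $s$ as in Lemma \ref{L4}. That lemma gives (\ref{filter}) for $\Psi=\Psi_s$ with $\Lambda=K^4n^{\gamma/8}$, and $\ell_*\ge n^{\gamma/2}$ for large $n$. In both cases, $\Lambda K\les\sqrt\ell$ and $\ell_*\le\ell\les1+\ell_*$. Since $h\le n^{-1/2}$, the definition of $\ell_*$ gives
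\[
\sqrt{\ell/n}+b^2/\ell+\ell h\les r_n(b).
\]

The variable $U_j^0-E\eta_{j+1}^2$ is a sum of three martingale differences with $L^2$ norms $O(\ell)$. Doob's inequality and Lemma \ref{L6} thus imply
\begin{equation}\label{unif}
\frac1{N\ell}\max_{1\le k\le N}\Big|\sum_{j=1}^k(U_j-E\eta_{j+1}^2)\Big|=O_P(r_n(b)).
\end{equation}
Under $H_0$, the sequence $E\eta_{j+1}^2$ is constant, so $D_n=O_P(r_n(b))$. Under the alternative, $E\eta_{j+1}^2/\ell$ equals $\sigma_1^2$ before the change and $\sigma_2^2$ after it, with at most one intermediate value. Evaluating the CUSUM at the change, we find that for large $n$,
\[
D_n\ge\frac{|\sigma_1^2-\sigma_2^2|}{2L}-O_P(r_n(b)).
\]
This proves (i). It also shows that, for non-random $s$ as in Lemma \ref{L4}, the rule $D_n(\Psi_s,\ell(b))>c_n$ has vanishing error probabilities under $\cE$.

To finish (ii), recall that $\cE\subset\cL$ and $r_n(p)\les n^{-1/4}$. By the bounds just proved, the probability that $D_n(\Phi,\ell(p))>n^{-1/5}$ tends to zero under $H_0$, and to one when $|\sigma_1^2-\sigma_2^2|\ge n^{-1/6}$. Under $H_0$ and under the remaining alternatives, (\ref{unif}) shows that
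\[
\sup_t|\hat\sigma_n^2(\Phi,\ell(p))-\sigma^2(t)|\le2n^{-1/6}
\]
with probability tending to one. On this event and for large $n$, $\hat s$ is a multiple of $1/\log n$ that satisfies the condition of Lemma \ref{L4}. There are at most four such numbers, and they are non-random. A union bound completes the proof.
\hfill$\Box$

\vspace{0.3cm}
\noindent{\bf Proof of Theorem \ref{T3}}\\
Since $nh\ge1$, we have $\ell/n\le\ell h\le n\ell h^2\to0$. Lemma \ref{L6} applies with $\Psi=\Phi$, $\Lambda=1$ and $b=p$, and its bound is $o_P(N^{-1/2})$ by the assumptions on $\ell$. So we may replace $U_j$ by $U_j^0$.

Under $H_0$, write $\eta_j=\sigma\sqrt\ell Z_j$ with i.i.d.\ standard normal $Z_j$. Then
\[
\frac1{\sigma^2\ell}\sum_{j=1}^kU_j^0-k=\sum_{j=1}^k\big(Z_{j+1}^2-1+2Z_jZ_{j+1}\big)+Z_{k+1}Z_{k+2}-Z_1Z_2 .
\]
The last two terms are $o_P(\sqrt N)$ uniformly in $k$. The summands form a stationary ergodic martingale difference sequence with variance 6. Hence $\hat\sigma_n^2\to\sigma^2$ in probability, and the first assertion follows from the martingale invariance principle and the continuous mapping theorem.

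Under $H_1(\delta_n)$, the argument following (\ref{unif}) gives $D_n\ge\delta_n/(2L)-O_P(N^{-1/2})$. Also, $0<\hat\sigma_n^2\le2L^2$ with probability tending to one. This gives the second assertion.
\hfill$\Box$

\vspace{0.3cm}
\noindent{\bf Proof of Proposition \ref{P1}}\\
Let $Z_i=(W_{t_i}-W_{t_{i-1}})/\sqrt h$, and let $I_i$ indicate that neither $Y_{i-1}$ nor $Y_i$ is contaminated. Since the estimator lies in a compact set, $E[I_i|\hat Z_i-Z_i/\hat\sigma|]\les\sqrt h$.

If $I_i=0$, then $Y_i-Y_{i-1}$ has a density bounded by one, given $(X,\epsilon)$. Together with $E|\hat\theta hY_{i-1}|\les h$, this gives $P(I_i=0,\hat Z_i^2\le2M)\les\sqrt h$. The function $t\mapsto f(t^2)$ is bounded and Lipschitz, and it equals $f_\infty\in\{0,M\}$ for $t^2\ge2M$. Hence
\[
E\big|f(\hat Z_i^2)-I_if(Z_i^2/\hat\sigma^2)-(1-I_i)f_\infty\big|\les\sqrt h .
\]

The pairs $(I_i,Z_i)$ are 1-dependent. On compact subsets of $(0,\infty)$, the map $s\mapsto f(t^2/s^2)$ is Lipschitz uniformly in $t$, so the law of large numbers holds uniformly in $s$. Put $\bar f(s)=Ef(Z_1^2/s^2)$. The averages of $f(\hat Z_i^2)$ over the two halves of the sample then differ in absolute value by
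\[
\{1-(1-p)^2\}\,|\bar f(\hat\sigma)-f_\infty|+o_P(1).
\]
As $\bar f$ is continuous with values in $(0,M)$, the leading term is bounded away from zero. Taking $k=\lfloor n/2\rfloor$ and using $\hat\tau_n\le M$, we obtain $T_n^f\ge c\sqrt n$ with probability tending to one, for some $c>0$.
\hfill$\Box$

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bibinger, M., Jirak, M. and Rei{\ss}, M. (2016). Volatility estimation under one-sided errors with applications to limit order books. \emph{Ann. Appl. Probab.} 26.

Brutsche, J. and Riepl, L. (2026). Sharp adaptive nonparametric testing for constant volatility. arXiv:2604.25668.

Cai, T. T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. \emph{Ann. Statist.} 38.

Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. \emph{Ann. Statist.} 46.

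De Gregorio, A. and Iacus, S. M. (2008). Least squares volatility change point estimation for partially observed diffusion processes. \emph{Comm. Statist. Theory Methods} 37.

Eguchi, S. and Masuda, H. (2025). Robustified Gaussian quasi-likelihood inference for volatility. arXiv:2510.02666.

Gloter, A. and Jacod, J. (2001). Diffusions with measurement errors. I. Local asymptotic normality. \emph{ESAIM Probab. Stat.} 5.

Iacus, S. M. and Yoshida, N. (2012). Estimation for the change point of volatility in a stochastic differential equation. \emph{Stochastic Process. Appl.} 122.

Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

Lee, S. and Song, J. (2013). Minimum density power divergence estimator for diffusion processes. \emph{Ann. Inst. Statist. Math.} 65.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35.

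Li, M. and Yu, Y. (2021). Adversarially robust change point detection. arXiv:2105.10417.

Lyons, T. J. and Zheng, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. \emph{Ast\'erisque} 157--158.

Nakagawa, T. and Shimizu, Y. (2026). Robust estimation via $\gamma$-divergence for diffusion processes. arXiv:2603.04752.

Song, J. (2019). Robust test for dispersion parameter change in discretely observed diffusion processes. arXiv:1906.12208.

Song, J. and Lee, S. (2009). Test for parameter change in discretely observed diffusion processes. \emph{Stat. Inference Stoch. Process.} 12.

Stefanski, L. A. and Carroll, R. J. (1990). Deconvoluting kernel density estimators. \emph{Statistics} 21.

Tang, E. Y. N., Chen, Y., Li, M. and Yu, Y. (2026). Online change point detection under heavy-tailedness and contamination. arXiv:2606.09737.

Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. \emph{Ann. Statist.} 36.

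Zhou, B. (1996). High-frequency data and volatility in foreign-exchange rates. \emph{J. Bus. Econom. Statist.} 14.

\endgroup
\end{document}
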